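\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[plain]{algorithm}

\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\sind}{\mathbf 1}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\exl}[2]{\stackrel{\text{\tiny\texttt{(#1)}}}{#2}}
\newcommand{\ex}[1]{\texttt{(#1)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Supermartingale Analysis of Softmax Policy Gradient\\ for Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of \citet{L26lyap} for softmax policy gradient on
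$k$-armed stochastic bandits, using one exponential supermartingale for each suboptimal action.
The proof allows a slightly larger learning rate $\eta$ and improves the regret over $n$ rounds
from $O(k \log(k) \log(n)/\eta)$ to $O(k \log(n)/\eta)$.
\end{abstract}

\section{Introduction}

Consider a bandit with $k \geq 2$ actions whose means $1 \geq \mu_1 \geq \cdots \geq \mu_k \geq 0$
are not all equal, played for $n \geq k$ rounds.
Given the past and the action $A_t$ chosen in round $t$, the reward $Y_t$ lies in $[0,1]$ and has
mean $\mu_{A_t}$.
The actions are chosen by Algorithm~\ref{alg:pg}, which performs stochastic gradient ascent on a
vector of logits $\theta_t \in \mathbb R^k$.

\begin{algorithm}[h!]
\centering
\fbox{\begin{minipage}{0.8\textwidth}
\texttt{input:} $\eta > 0$; all logits start at $\theta_{1,a} = 0$ \\[2pt]
\texttt{in round} $t = 1,\ldots,n$\texttt{:} \\[2pt]
\hspace*{1.5em} set $\pi_{t,a} = \exp(\theta_{t,a}) / \sum_{b=1}^k \exp(\theta_{t,b})$ for each $a$ \\[2pt]
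\hspace*{1.5em} play $A_t \sim \pi_t$ and receive $Y_t$ \\[2pt]
\hspace*{1.5em} set $\theta_{t+1,a} = \theta_{t,a} + \eta Y_t (\sind_{A_t = a} - \pi_{t,a})$ for each $a$
\end{minipage}}
\caption{Softmax policy gradient with learning rate $\eta$.}
\label{alg:pg}
\end{algorithm}

Write $\Delta_a = \mu_1 - \mu_a$ for the gap of action $a$, so that the regret is
$\Reg_n = \sum_{t=1}^n \Delta_{A_t}$.
The optimal actions are $1,\ldots,k^\star$, where $k^\star$ may exceed one.
The smallest and largest positive gaps are $\Dmin$ and $\Dmax$.

\begin{theorem}\label{thm:upper}
For any learning rate $0 < \eta \leq \frac{\Dmin^2}{32 \Dmax \log(n)}$, Algorithm~\ref{alg:pg} has
\begin{align*}
\E[\Reg_n]
\leq \sum_{a > k^\star} \left(\frac{4 \log(1 + n \eta \Delta_a)}{\eta} + \Delta_a\right)
= O\left(\frac{k \log(n)}{\eta}\right) \,.
\end{align*}
\end{theorem}

This contains Theorem~1 of \citet{L26lyap}, which gives $\E[\Reg_n] = O(k \log(n) \log(k)/\eta)$
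under the stronger condition $\eta \leq \Dmin^2/(120 \Dmax \log(nk))$.
Our purpose is mainly to simplify the proof.
The original combines a lower bound on all the logits, an excursion argument based on Freedman's
inequality, an estimate of the optimal mass in terms of the logits, and a Lyapunov function fitted to
that estimate. We replace all four by one moment calculation, Markov's inequality and a telescoping sum.
Section~\ref{sec:disc} says which ideas are borrowed.

\paragraph{Additional notation}
The first $t$ actions and rewards generate the $\sigma$-algebra $\cF_t$, and
$\E_t = \E[\,\cdot \mid \cF_t]$. Thus $\theta_t$ and $\pi_t$ are $\cF_{t-1}$-measurable.
The total and average probabilities of the optimal actions are
$\pi_t^\star = \sum_{b \leq k^\star} \pi_{t,b}$ and $p_t = \pi_t^\star/k^\star$.
We also use $R_t = \sum_{b=1}^k \pi_{t,b} \Delta_b$, which satisfies
$\Dmin(1 - \pi_t^\star) \leq R_t \leq \Dmax$.

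\section{Proof of Theorem~\ref{thm:upper}}

Fix a suboptimal action $a$. We show that its logit falls behind the average optimal logit at least in
proportion to the total probability it has received so far. Its current probability is then
exponentially small in that total, so the total can only grow logarithmically.

\begin{definition}
Let $c = \frac{\eta \Delta_a}{4}$, $\lambda = \frac{\Dmin}{16 \eta}$ and
$\varepsilon = \frac{\Dmin}{2 \Dmax}$, and define the $\cF_{t-1}$-measurable variables
\begin{align*}
Z_t = \frac{1}{k^\star} \sum_{b \leq k^\star} (\theta_{t,b} - \theta_{t,a}) \,, \qquad
S_t = \sum_{s < t} \pi_{s,a} \,, \qquad
M_t = \exp\big(\lambda (c S_t - Z_t)\big) \,.
\end{align*}
\end{definition}

By Jensen's inequality,
\begin{align}
\pi_{t,a} \exp(Z_t)
\leq \frac{1}{k^\star} \sum_{b \leq k^\star} \pi_{t,a} \exp(\theta_{t,b} - \theta_{t,a})
= p_t \leq 1 \,.
\label{eq:jensen}
\end{align}
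Our only lemma, proved in Section~\ref{sec:lem:M}, says that $(M_t)$ is a supermartingale for as long
as $Z_t \geq -\varepsilon$. It holds for every $\eta > 0$.

\begin{lemma}\label{lem:M}
$\E_{t-1}[M_{t+1}] \leq M_t$ on the event $\{Z_t \geq -\varepsilon\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\tau$ be the first $t \leq n$ with $Z_t < c S_t - \varepsilon$, or $\tau = n+1$ if there is none.
The event $\{t < \tau\}$ belongs to $\cF_{t-1}$ and implies $Z_t \geq -\varepsilon$.
Since $M_1 = 1$, Lemma~\ref{lem:M} gives
\begin{align*}
\E[M_\tau] = 1 + \sum_{t=1}^n \E\big[\sind_{t < \tau} (M_{t+1} - M_t)\big] \leq 1 \,.
\end{align*}
If $\tau \leq n$, then $M_\tau > \exp(\lambda \varepsilon)$. Markov's inequality therefore yields
\begin{align}
\bbP(\tau \leq n) \leq \exp(-\lambda \varepsilon)
= \exp\left(-\frac{\Dmin^2}{32 \eta \Dmax}\right) \,,
\label{eq:tau}
\end{align}
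which is at most $1/n$ by the condition on $\eta$. That condition also forces $\eta \leq 1$.
If instead $\tau = n+1$, then for every $t \leq n$,
\begin{align*}
\exp(c S_{t+1}) - \exp(c S_t)
\exl{a}{\leq} 2c\, \pi_{t,a} \exp(c S_t)
\exl{b}{\leq} 2c\, \pi_{t,a} \exp(Z_t + \varepsilon)
\exl{c}{\leq} 4c = \eta \Delta_a \,.
\end{align*}
Here \ex{a} uses $\exp(x) - 1 \leq 2x$ for $x = c \pi_{t,a} \in [0,1]$,
\ex{b} uses $t < \tau$, and
\ex{c} uses \eqref{eq:jensen} and $\exp(\varepsilon) \leq \sqrt{e} \leq 2$.
Summing over $t$ and taking logarithms, we find that
\begin{align}
\Delta_a S_{n+1} \leq \frac{4 \log(1 + n \eta \Delta_a)}{\eta}
\qquad \text{whenever } \tau = n+1 \,.
\label{eq:S}
\end{align}
Since $S_{n+1} \leq n$ always, the event $\{\tau \leq n\}$ contributes at most $\Delta_a$ to
$\E[\Delta_a S_{n+1}]$.
Finally, $\E[S_{n+1}]$ is the expected number of plays of action $a$, so summing over
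$a > k^\star$ proves the theorem.
\end{proof}

\section{Proof of Lemma~\ref{lem:M}}\label{sec:lem:M}

Assume that $Z_t \geq -\varepsilon$. The update rule gives
\begin{align*}
D = Z_{t+1} - Z_t
= \eta Y_t \left[\frac{\sind_{A_t \leq k^\star} - \pi_t^\star}{k^\star}
  - (\sind_{A_t = a} - \pi_{t,a})\right] \,.
\end{align*}
Every action $b$ satisfies
$\E_{t-1}[Y_t (\sind_{A_t = b} - \pi_{t,b})]
= \pi_{t,b} (\mu_b - \E_{t-1}[Y_t]) = \pi_{t,b} (R_t - \Delta_b)$, and so
\begin{align}
\E_{t-1}[D] = \eta \big[\pi_{t,a} \Delta_a + (p_t - \pi_{t,a}) R_t\big] \,.
\label{eq:mean}
\end{align}
The second moment has a bound of the same shape. Using $Y_t^2 \leq 1$, the inequality
$(x-y)^2 \leq 2x^2 + 2y^2$ and the variances of the two indicators,
\begin{align}
\E_{t-1}[D^2]
\leq 2\eta^2 \big[p_t (1 - \pi_t^\star) + \pi_{t,a}\big]
\leq 2\eta^2 \big[2\pi_{t,a} + (p_t - \pi_{t,a})(1 - \pi_t^\star)\big] \,.
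\label{eq:var}
\end{align}
Consequently,
\begin{align*}
\E_{t-1}[D - \lambda D^2]
&\exl{a}{\geq} \eta \pi_{t,a} \left(\Delta_a - \frac{\Dmin}{4}\right)
  + \eta (p_t - \pi_{t,a}) \left[R_t - \frac{\Dmin (1 - \pi_t^\star)}{8}\right] \\
&\exl{b}{\geq} \eta \pi_{t,a} \left(\Delta_a - \frac{\Dmin}{4} - \varepsilon \Dmax\right)
\exl{c}{\geq} c \pi_{t,a} \,.
\end{align*}
Step \ex{a} combines \eqref{eq:mean} and \eqref{eq:var} with $\lambda \eta = \Dmin/16$.
For \ex{b}, the square bracket lies in $[0, \Dmax]$, while \eqref{eq:jensen} gives
$p_t - \pi_{t,a} \geq \pi_{t,a} (\exp(Z_t) - 1) \geq \pi_{t,a} Z_t \geq -\varepsilon \pi_{t,a}$.
Step \ex{c} uses $\varepsilon \Dmax = \Dmin/2$ and $\Dmin \leq \Delta_a$.

Now $|\lambda D| \leq 2 \lambda \eta \leq 1$, and $\exp(-x) \leq 1 - x + x^2$ for $|x| \leq 1$. Hence
\begin{align*}
\frac{\E_{t-1}[M_{t+1}]}{M_t}
= \exp(\lambda c \pi_{t,a})\, \E_{t-1}[\exp(-\lambda D)]
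\leq \exp(\lambda c \pi_{t,a}) (1 - \lambda c \pi_{t,a}) \leq 1 \,. \tag*{$\square$}
\end{align*}

\section{Related work and discussion}\label{sec:disc}

The closest work is \citet{L26lyap}, together with its continuous time predecessor \citep{L26diff}.
From these papers we take the drift identity \eqref{eq:mean}, which they state for a single optimal
logit, and the barrier at $-\varepsilon$. Pooling the optimal logits, applying Jensen's inequality to
them, and controlling their variance through $R_t \geq \Dmin(1 - \pi_t^\star)$ also all appear in
\citet{L26lyap}.
Building a supermartingale from two conditional moments is a classical device \citep{freedman1975},
and the derivation of \eqref{eq:tau} is the usual proof of the inequality of \citet{ville1939}.

Almost sure convergence was established by \citet{mei2023} for small learning rates and by
\citet{mei2024} for all constant ones.
\citet{baudry2025} prove logarithmic regret for two actions and for equal gaps.
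\citet{jia2026} obtain logarithmic regret in continuous and discrete time with a horizon-free
learning rate of order $1/k$, using a Lyapunov function that sums over all subsets of the suboptimal
actions. Their continuous time bound, for a unique optimal action, has leading term
$(k-1)\log(n)/\eta$ and an additive term that is exponential in $k$.
Because the ranges of $\eta$ differ, their results and Theorem~\ref{thm:upper} do not imply each other.
Exponentials of logit differences serve as potentials in both of the last two papers.
In particular, \citet{jia2026} use $(\pi_{t,a}/\pi_{t,1})^\gamma$ with $\gamma \leq 1$ to prove
almost sure convergence.

\paragraph{Source of the simplification}
Two terms that are discarded in Lemma~4 of \citet{L26lyap} are kept here.
\texttt{(1)} The positive part of $(p_t - \pi_{t,a}) R_t$ in the drift pays for the matching term in
the variance, however large $Z_t$ is. There is then no need to confine $Z_t$ to an interval and
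restart at each excursion. This is why we average over the optimal actions: when $k^\star > 1$, the
noise in an individual optimal logit need not vanish with $R_t$.
\texttt{(2)} The leftover drift $c \pi_{t,a}$ is accumulated in $M_t$. The event that keeps $Z_t$ above
the barrier then also bounds the regret. We never need a lower bound on $\pi_t^\star$, which is the
step that produced the factor $\log(k)$.

\paragraph{Logarithmic factors}
We have not removed $\log(n)$ from the condition on $\eta$, but its only role is to make
\eqref{eq:tau} at most $1/n$. The right-hand side of \eqref{eq:tau} does not depend on the horizon, so we may
let $n \to \infty$ there and take a union bound over the actions.
With \eqref{eq:S}, this shows that if $\delta \in (0,1)$ and
$\eta \leq \frac{\Dmin^2}{32 \Dmax \log(k/\delta)}$, then with probability at least $1 - \delta$,
\begin{align*}
\sum_{t=1}^n R_t \leq \frac{4}{\eta} \sum_{a > k^\star} \log(1 + n \eta \Delta_a)
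\qquad \text{for all } n \text{ simultaneously.}
\end{align*}

\end{document}
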